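# LowFit-Tree: Optimal Non-negative and Consistent Frequency Estimation for Arbitrary Trees under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based methods for range queries under local differential privacy (LDP) end by making the noisy node frequencies non-negative and consistent. For the PriPL-Tree with $K$ leaves and $N$ users, Wang, Ye, Hu and Meng bound the variance of a node after this step by $O(K\log K/(N\epsilon^2))$. Generic post-processing gives $O(\log^2K/(N\epsilon^2))$. We introduce LowFit-Tree, a one-bit protocol that lowers the mean squared error to $O(\log K/(N\epsilon^2))$, which is optimal even against fully interactive protocols. More generally, for every tree $T$ and $N\epsilon^2\ge K^2$, the optimal error is $\Theta((\gamma_T^2+\log K)/(N\epsilon^2))$, where $\gamma_T$ is the factorization norm of the tree. Non-negativity therefore costs an additive logarithm on trees, although it costs a logarithmic factor for some other query families. We also determine the trade-off between node error and range error for non-interactive protocols on complete binary trees.

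## 1 Introduction

Under LDP, each user randomizes her value before the collector sees it. To answer range queries, the collector usually arranges the domain in a tree and estimates the frequency of every node [6, 24]. The raw estimates can be negative, and those of the children need not add up to that of the parent. They are therefore converted into a probability distribution.

The main theorem of Wang et al. [24] concerns the cost of this conversion. Their PriPL-Tree spends an $\alpha$ fraction of the users on choosing at most $K$ segments, and the rest on a tree over these segments. They bound the variance of a node by $O(\log K/((1-\alpha)N\epsilon^2))$ before the conversion, and by
$$O\!\left(\frac{K\log K}{(1-\alpha)N\epsilon^2}\right)$$
after it. Some loss is to be expected. In the central model, Abowd et al. [1] showed that non-negativity costs at least a logarithmic factor already on a tree of height one. Standard post-processing multiplies the noise of a deeper tree by such a factor.

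We show that the two costs only need to be added. The idea is to compute first a **lower fit**, a non-negative estimate that is shifted downward and in which a parent may exceed the sum of its children. A lower fit rarely overshoots, so it leaves room to distribute the missing mass without harming any node. Our contributions are as follows.

- **Optimal error on every tree.** LowFit-Tree has mean squared error $O((\gamma_T^2+\log K)/(N\epsilon^2))$ at every node (Theorem 3.5). No protocol does better when $N\epsilon^2\ge K^2$ (Theorem 5.1).
- **Removal of the factor $K$.** In the setting of [24], the error becomes $O(\log K/((1-\alpha)N\epsilon^2))$, including bias and sampling error (Corollary 3.6). On any fixed tree of logarithmic height, the resulting rate is optimal for all $N$.
- **A trade-off between nodes and ranges.** Consider non-interactive protocols on a complete binary tree, and measure error in units of $1/(N\epsilon^2)$. Node error $\lambda\log K$ permits range error $\log^2K+e^{-\Theta(\lambda)}\log^3K$ and no less, up to constants (Theorems 4.1 and 5.2).

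Section 2 states the problem and reviews existing methods. Section 3 presents LowFit-Tree, and Section 4 extends it to ranges. Section 5 evaluates both against lower bounds. Related work and conclusions follow in Sections 6 and 7. Proofs are in the appendices.

## 2 Preliminaries

Throughout, $0<\epsilon\le1$, and all implied constants are absolute. For a random variable $X$ we write $\|X\|=(\mathbb EX^2)^{1/2}$. The Euclidean norm is $|\cdot|_2$, and $x^\pm=\max(\pm x,0)$.

### 2.1 Local Differential Privacy (LDP)

User $i\le N$ holds $x_i\in[K]$. In a *fully interactive* protocol, users post finitely many messages, each depending on the sender's value, her coins and the public history. The protocol is $\epsilon$-LDP if changing one $x_i$ changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. Public coins and the collector's coins are part of the transcript. In a *non-interactive* protocol, each user sends one message, which does not depend on the other messages.

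**One-bit mechanism.** We use a form of the hemisphere mechanism of Duchi, Jordan and Wainwright [7]; see also [17]. Let $\phi:[K]\to\mathbb R^D$ satisfy $|\phi(x)|_2^2\le\Lambda$, and append a coordinate so that equality holds. Given a public standard Gaussian vector $G_i$, user $i$ sends $b_i=\operatorname{sign}\langle G_i,\phi(x_i)\rangle$, flipped with probability $1/(e^\epsilon+1)$. This is $\epsilon$-LDP. The collector averages the vectors
$$X_i=c_\epsilon\sqrt{\pi\Lambda/2}\;b_iG_i,\qquad c_\epsilon=\frac{e^\epsilon+1}{e^\epsilon-1}.$$

**Lemma 2.1.** *The average equals $\frac1N\sum_i\phi(x_i)+\xi$, where $\mathbb E\Psi(\xi)\le\mathbb E\Psi(\sigma G)$ for every convex $\Psi\ge0$. Here $G$ is standard Gaussian and $\sigma^2=2\pi c_\epsilon^2\Lambda/N\le30\Lambda/(N\epsilon^2)$.*

### 2.2 Problem Definition

Let $T$ be a rooted tree with leaves $1,\dots,K$ from left to right, where $K\ge2$ and every internal node has at least two children. We identify a node with its set of leaves. For $A\subseteq[K]$, let $f(A)$ be the fraction of users with $x_i\in A$, and write $f_v=f(v)$.

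A protocol is **valid** if it outputs a probability distribution $\hat f$ on $[K]$. Equivalently, its node estimates are non-negative, consistent, and equal to 1 at the root. For a family $\mathcal A$ of subsets of $[K]$, its error is
$$\mathrm{MSE}_{\mathcal A}=\max_{x_1,\dots,x_N}\ \max_{A\in\mathcal A}\ \mathbb E\big(\hat f(A)-f(A)\big)^2 .$$
We write $\mathrm{MSE}_T$ for the family of nodes and $\mathrm{MSE}_{\rm range}$ for the family of intervals. This error also bounds the variance.

The *factorization norm* $\gamma_2(W)$ of a matrix $W$ is the least $\gamma$ such that $W=LR$, where the rows of $L$ have norm at most 1 and the columns of $R$ have norm at most $\gamma$. It satisfies the triangle inequality. Let $\gamma_{\mathcal A}$ be this norm for the incidence matrix $W_{A,x}=\mathbf 1[x\in A]$.

A tree of height $h$ has $\gamma_T^2\le h+1$, by taking $L=I$. For the family of prefixes the norm is $\Theta(\log K)$ [19]. Hence $\gamma_{\rm range}=\Theta(\log K)$, and $\gamma_T=O(\log K)$ for every tree.

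The *slack* of a vector $g$ at a node $v$ is $g_v-\sum_{c\in\mathrm{ch}(v)}g_c$. At a leaf it is $g_v$. We call $g$ **additive** if its slack vanishes at internal nodes, and **superadditive** if all its slacks are non-negative. Superadditive vectors are non-negative.

### 2.3 Existing Methods

If the output need not be valid, the local factorization mechanism of Edmonds, Nikolov and Ullman [8] has sub-Gaussian noise with variance $O(\gamma_T^2/(N\epsilon^2))$. There are two standard ways to make noisy estimates valid.

*Max-norm fitting* (see [1]) returns the distribution closest to the estimates in the maximum norm. Its error is at most twice the largest noise, which gives $O(\gamma_T^2\log K/(N\epsilon^2))$.

*Top-down projection*, used in [24], subtracts a common $\theta$ from the children of a node and truncates at zero, so that they sum to the parent. Let $M$ be the largest absolute noise among these children. If $|\theta|\le M$, each child has error at most $2M$. Otherwise their errors all have the same sign, and none exceeds the parent's in absolute value. So the error of a node is at most twice the largest noise among the children of its ancestors. For sub-Gaussian noise, this bound loses a factor of up to $\log K$. It still loses $\log\log K$ on a balanced binary tree.

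### 2.4 Observations and Challenges

**(1) Empty nodes absorb mass.** An empty node can only be overestimated, and the mass it receives is taken from other nodes. One node may compete with many empty subtrees, so the overshoots must be summable.

**(2) Optimal noise is correlated.** On a deep tree, attaining $\gamma_T^2$ can require correlated noise along long paths. The analysis of those paths cannot assume independence.

The challenge is to deal with both without a union bound over nodes or levels.

## 3 LowFit-Tree

### 3.1 Design Rationale

We separate the two difficulties by a heavy-path decomposition [23]. At each internal node, call one child with the most leaves *heavy* and the others *light*. The **skeleton** $S$ consists of the root, the light children and the leaves. The parent of a node in $S$ is its nearest proper ancestor in $S$. Give the root weight 1, and give a node $s$ with skeleton parent $u$ the weight $w_s=\log_2(|u|/|s|)$.

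The skeleton children of $u$ partition $u$, and each has at most $|u|/2$ leaves. Hence, for every internal node $u$ of $S$ and every leaf $x$,
$$w_s\ge1,\qquad\sum_{s\in\mathrm{ch}_S(u)}2^{-w_s}=1,\qquad\sum_{s\in S:\,x\in s}w_s=1+\log_2K.\tag{1}$$

We measure $s$ with precision proportional to $w_s$. The second relation makes the overshoots summable. The third shows that this costs only an additive $\log K$. What remains on each heavy path is a monotone estimation problem, which we solve for arbitrary correlations.

### 3.2 Workflow of LowFit-Tree

**Phase 1: Private measurement.** The users' bits yield estimates $y$ on $S$ and an additive, possibly negative, estimate $Y$ on $T$.

**Phase 2: Lower fitting.** The collector fits a superadditive vector $\ell$ on $S$ and extends it to $T$.

**Phase 3: Completion.** The collector combines $\ell$ and $Y$ into a distribution.

We write $z=y-f$, $\zeta=Y-f$ and $d=\ell-f$ for the errors.

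### 3.3 Private Measurement

Take an optimal factorization $W=LR$ of the incidence matrix of $T$. We may assume $L=WR^\dagger$, where $R^\dagger$ is the pseudoinverse. Indeed, multiplying $L$ by the orthogonal projection $RR^\dagger$ preserves $LR$ and does not lengthen any row. Then every vector in the range of $L$ is additive.

Run the one-bit mechanism with
$$\phi(x)=\Big(\big(\sqrt{w_s}\,\mathbf 1[x\in s]\big)_{s\in S},\ Re_x\Big),\qquad\Lambda=1+\log_2K+\gamma_T^2 .$$
Let $y_s$ be coordinate $s$ of the result divided by $\sqrt{w_s}$. Let $Y$ be $L$ times the second block. By Lemma 2.1, $\|\zeta_v\|\le\sigma$ for all $v$, and
$$\mathbb E\exp\Big(\sum_sa_sz_s\Big)\le\exp\Big(\frac{\sigma^2}2\sum_s\frac{a_s^2}{w_s}\Big)\quad\text{for all real }(a_s).\tag{2}$$

### 3.4 Lower Fitting

#### 3.4.1 Skeleton fitting

Fix $\beta\ge2$ and $\tau=\beta\sigma$. Compute
$$\ell=\arg\min\Big\{\sum_{s\in S}w_s(\ell_s-y_s+\tau)^2:\ \ell\text{ is superadditive on }S\Big\}.\tag{3}$$

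**Lemma 3.1.** *Let $S$ be any rooted tree with weights $w_s\ge1$ such that $\sum_{s\in\mathrm{ch}(u)}2^{-w_s}\le1$ for all $u$. Let $f\ge0$ be additive, and assume (2). Then for every $s$,*
$$\|d_s\|\le3\tau,\qquad\|d_s^+\|\le\sigma e^{-\beta^2w_s/4}\le\sigma2^{-w_s}.$$

Neither bound depends on the height or the size of $S$. In the rest of this section, $\beta=2$.

#### 3.4.2 Path fitting

For $\mu\in(0,\infty)^m$ and $t\in\mathbb R^m$, let $\mathrm{av}_\mu(t;j,k)$ be the $\mu$-weighted average of $t_j,\dots,t_k$. Let $\mathcal M_i^\mu(t)$ be the maximum of $\mathrm{av}_\mu(|t|;j,k)$ over the intervals $[j,k]$ that have $i$ as an endpoint.

**Lemma 3.2.** *Let $\Gamma$ be a random vector with $\|\Gamma_i\|\le1$ for all $i$. There are positive weights $\mu$, depending only on the law of $\Gamma$, such that $\|\mathcal M_i^\mu(\Gamma)\|\le4$ for all $i$.*

Let $u_1,\dots,u_m$ be a maximal heavy path, listed downward, with $m\ge2$. Only its ends belong to $S$. Choose $\mu$ by Lemma 3.2 for $\Gamma_i=(LG)_{u_i}$, with $G$ standard Gaussian. This choice does not depend on the data.

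Let $C_i$ be the set of skeleton children of $u_1$ contained in $u_i$, and put
$$A_i=\sum_{s\in C_i}\ell_s,\qquad t_i=Y_{u_i}-A_i,\qquad\hat t_i=\min_{j\le i}\max_{k\ge i}\mathrm{av}_\mu(t;j,k).$$
The last expression is weighted non-increasing regression [22]. Set
$$r_1=\ell_{u_1}-A_1,\qquad r_i=\min(r_1,\hat t_i^{\,+})\quad(1<i<m),\qquad r_m=0,$$
and define $\ell_{u_i}=A_i+r_i$. This leaves the values at $u_1$ and $u_m$ unchanged.

**Lemma 3.3.** *The extended vector $\ell$ is superadditive on $T$, and $\|d_v\|\le11\sigma$ for every $v\in T$.*

### 3.5 Completion

From the leaves upward, define intervals $J_v=[\mathrm{lo}_v,\mathrm{hi}_v]$ by
$$\mathrm{lo}_v=\max\Big\{\min(\ell_v,Y_v),\sum_{c\in\mathrm{ch}(v)}\mathrm{lo}_c\Big\},\qquad\mathrm{hi}_v=\max\{\mathrm{lo}_v,\,Y_v+\tau\}.$$
Let $\omega_v$ be the distance from $f_v$ to $J_v$.

**Lemma 3.4.** *If $\ell$ is superadditive and $Y$ is additive, then:*

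1. *$J_v\subseteq[0,\infty)$, and $J_v\subseteq\sum_{c\in\mathrm{ch}(v)}J_c$ for internal $v$;*
2. *every point of $J_v$ is within $|d_v|+|\zeta_v|+\tau$ of $f_v$;*
3. *$\omega_v\le d_v^++(-\zeta_v-\tau)^+$.*

Let $g_{\rm root}$ be the point of $J_{\rm root}$ nearest to 1. Going downward, split each $g_v$ into values $g_c\in J_c$ by any fixed measurable rule. Output $\hat f=g/g_{\rm root}$, or any distribution if $g_{\rm root}=0$. In both cases $g=g_{\rm root}\hat f$, so
$$|\hat f(A)-g(A)|\le|1-g_{\rm root}|=\omega_{\rm root}\quad\text{for all }A\subseteq[K].\tag{4}$$

### 3.6 Privacy and Performance Analysis

#### 3.6.1 Privacy analysis

The data enter only through the one-bit mechanism. LowFit-Tree is therefore non-interactive and $\epsilon$-LDP.

#### 3.6.2 Error analysis

**Theorem 3.5.** *For every tree $T$ with $K$ leaves, every $N\ge1$ and every $0<\epsilon\le1$, LowFit-Tree is valid and*
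$$\mathrm{MSE}_T=O\!\left(\frac{\gamma_T^2+\log K}{N\epsilon^2}\right).$$

**Corollary 3.6.** *Choose the structure of a PriPL-Tree with at most $K$ segments as in [24], using a uniformly random set of $\alpha N$ users. Run LowFit-Tree on it with the remaining users. Then every node has mean squared error*
$$O\!\left(\frac{\log K}{(1-\alpha)N\epsilon^2}\right)$$
*with respect to its frequency among all $N$ users. The node may be selected as a function of the first-phase reports.*

The corollary replaces the node estimation and frequency refinement of [24]. Their segment fitting and slope refinement can be kept.

Our analysis uses the noise only through Lemma 2.1. It therefore applies also to the central Gaussian mechanism. With $N$ public, it gives non-negative consistent counts with mean squared error $O((\gamma_T^2+\log K)/\rho)$ under $\rho$-zero-concentrated differential privacy.

#### 3.6.3 Complexity analysis

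The factorization and the weights $\mu$ depend only on $T$. We obtain $\mu$ by an existence argument and claim no running time for that step. The rest is the convex quadratic program (3), one isotonic regression per heavy path, and two passes over the tree.

For binary trees, Section 4 gives an explicit variant that needs neither $L$ nor $\mu$. A PriPL-Tree is obtained by deleting internal nodes from a balanced binary tree, so that variant, run on the binary tree, also yields Corollary 3.6.

## 4 Extension with Steered Splits for Range Queries

The completion phase leaves the splits free. We now use this freedom to control ranges. Let $T$ be a binary tree of height $h$, and fix $\lambda\ge2$.

**Step 1: Measuring all nodes.** Run the one-bit mechanism with $\phi(x)=(\mathbf 1[x\in v])_{v\in T}$ and $\Lambda=h+1$, obtaining $y=f+z$. Set $Y_{\rm root}=1$. For a node $c$ with sibling $c'$ and parent $v$, set $Y_c=(Y_v+y_c-y_{c'})/2$.

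**Step 2: Lower fitting.** Solve (3) with $S=T$, all weights equal to 1, and $\beta=\sqrt{2\lambda}$. Form the intervals $J_v$ and the value $g_{\rm root}$ as in Section 3.5.

**Step 3: Steering the splits.** Let $\mathrm{Left}(v)$ be the set of left siblings of $v$ and of its ancestors. These nodes partition the leaves to the left of $v$. At a node $v$ with left child $c$ and right child $c'$, consider the splits of $g_v$ with $g_c\in J_c$ and $g_{c'}\in J_{c'}$. Choose the one that minimizes $|\sum_{s\in\mathrm{Left}(c')}(g_s-y_s)|$. Finally, normalize as before.

**Theorem 4.1.** *This protocol is valid, non-interactive and $\epsilon$-LDP, and*
$$\mathrm{MSE}_T=O\!\left(\frac{\lambda h}{N\epsilon^2}\right),\qquad\mathrm{MSE}_{\rm range}=O\!\left(\frac{h^2+h^3e^{-\lambda}}{N\epsilon^2}\right).$$

Ranges here are unions of whole leaves. The approximation error inside a segment of a PriPL-Tree is a separate matter, which we do not address.

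## 5 Evaluation

We evaluate the protocols against lower bounds. We have not optimized constants or run experiments.

### 5.1 Node Error

**Theorem 5.1.** *Let $\mathcal A$ contain all singletons. Every valid $\epsilon$-LDP protocol, even a fully interactive one, satisfies:*

1. *$\mathrm{MSE}_{\mathcal A}=\Omega(\min\{1,\log K/(N\epsilon^2)\})$;*
2. *$\mathrm{MSE}_{\mathcal A}=\Omega(\gamma_{\mathcal A}^2/(N\epsilon^2))$ if $N\epsilon^2\ge K^2$.*

Together with Theorem 3.5, this gives for every tree
$$\inf_{\text{valid protocols}}\mathrm{MSE}_T=\Theta\!\left(\frac{\gamma_T^2+\log K}{N\epsilon^2}\right)\qquad(N\epsilon^2\ge K^2).$$
Valid protocols have error at most 1. So for trees of height $O(\log K)$, the optimum is $\Theta(\min\{1,\log K/(N\epsilon^2)\})$ for all $N$.

**Table 1.** Node error of valid protocols, in units of $1/(N\epsilon^2)$.

| Tree | Wang et al. [24] | Factorization and max-norm fitting | This paper |
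|---|---|---|---|
| PriPL-Tree structure | $O(K\log K)$ | $O(\log^2K)$ | $\Theta(\log K)$ |
| Worst tree with $K$ leaves | not covered | $O(\log^3K)$ | $\Theta(\log^2K)$ |
| Any given tree | not covered | $O(\gamma_T^2\log K)$ | $\Theta(\gamma_T^2+\log K)$ |

### 5.2 Range Error

Theorem 5.1 gives $\mathrm{MSE}_{\rm range}=\Omega(\log^2K/(N\epsilon^2))$ when $N\epsilon^2\ge K^2$. The second term in Theorem 4.1 is also necessary.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $T$ be the complete binary tree of height $h\ge2$, let $\lambda\ge1$, and let $N\epsilon^2\ge36\lambda h^3$. For every valid non-interactive $\epsilon$-LDP protocol,*
$$\mathrm{MSE}_T\le\frac{\lambda h}{N\epsilon^2}\quad\Longrightarrow\quad\mathrm{MSE}_{\rm range}\ge\frac{h^3e^{-C\lambda}}{N\epsilon^2}.$$

Thus, for large $K$ and $N\epsilon^2\ge K^2$, and in the units of Table 1:

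- optimal node error $O(\log K)$ forces range error $\Omega(\log^3K)$;
- optimal range error $O(\log^2K)$ forces node error $\Omega(\log K\log\log K)$.

Theorem 4.1 attains both endpoints, with $\lambda=2$ and $\lambda=\ln h$.

### 5.3 Impact of the Tree Structure

Theorem 3.5 does not extend to general families.

**Proposition 5.3.** *For every prime $r>100$, there is a family $\mathcal A$ on $K=r^2+1$ points with $\gamma_{\mathcal A}^2\le r$ for which every valid non-interactive $\epsilon$-LDP protocol has $\mathrm{MSE}_{\mathcal A}=\Omega(\min\{1,r\log K/(N\epsilon^2)\})$.*

## 6 Related Work

**Hierarchical counts under central DP.** Hay et al. [12] introduced least-squares consistency. Ghazi et al. [9] studied counting on general trees, and Bernardini et al. [4] used heavy paths for it. Lebeda, Pagh and Sejer [16] computed $\gamma_T$ exactly for complete trees and attained it with consistent estimates, which may be negative. The closest work on non-negativity is that of Abowd et al. [1], who treat height one. Part 1 of Theorem 5.1 adapts their argument to LDP. A downward bias that limits spurious branches also appears in PrivTree [26].

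**Range and linear queries under LDP.** Cormode, Kulkarni and Srivastava [6] obtained range variance $O(\log^2K/(N\epsilon^2))$ without non-negativity. Factorization-norm lower bounds are known for non-interactive protocols [8, 21]. Liu, Chang and Hu [17] found the optimal integrated squared error for smooth distribution functions, with valid output and against interactive protocols. Projection does not increase that averaged loss, whereas we bound each query separately. Part 2 of Theorem 5.1 uses the van Trees method [10], applied to LDP in [2, 17]. The techniques behind Theorem 5.1 are thus known. To our knowledge, the matching upper bound and the trade-off are new.

**Fitting flows on trees.** Benabbas et al. [3] studied superadditive fitting under the $\ell_1$ norm, using improvements along paths. Chatterjee and Lafferty [5] and S. Wang [25] studied least squares and minimax risk for such vectors under total squared loss. Lemma 3.1 gives pointwise and one-sided bounds for a shifted, weighted estimator.

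## 7 Conclusion

We determined the optimal node error of non-negative and consistent estimation under LDP for every tree, up to a constant factor. For the PriPL-Tree, this removes the factor $K$ from the bound of [24]. We also showed that a non-interactive protocol cannot be optimal for nodes and ranges at once. It remains open whether interaction avoids this trade-off, and what the optimal error is for large $\epsilon$, or for deep trees when $N\epsilon^2<K^2$.

## Appendix A. Error Analysis of LowFit-Tree

### A.1 Proof of Lemma 2.1

By rotation invariance, $\mathbb E[b_iG_i]=c_\epsilon^{-1}\sqrt{2/(\pi\Lambda)}\,\phi(x_i)$, so $\mathbb EX_i=\phi(x_i)$. Take independent copies $X_i'$ and independent uniform signs $s_i$. Jensen's inequality, symmetry and convexity give
$$\mathbb E\Psi(\xi)\le\mathbb E\Psi\Big(\frac1N\sum_is_i(X_i-X_i')\Big)\le\mathbb E\Psi\Big(\frac2N\sum_is_iX_i\Big).$$
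The sign $s_ib_i$ is uniform and independent of $G_i$. Hence the last sum has the law of $\sigma G$. Finally, $\epsilon c_\epsilon\le2.17$ for $\epsilon\le1$. ∎

### A.2 Proof of Lemma 3.1

**Noise along paths.** For a set $P$ of nodes, let
$$w(P)=\sum_{a\in P}w_a,\qquad X(P)=\sum_{a\in P}w_a(z_a-\tau),\qquad X'(P)=\sum_{a\in P}w_a(-z_a-\tau).$$
Apply (2) and the inequality $(x^+)^2\le\theta^{-2}e^{\theta x}$ with $\theta=\beta/\sigma$. This gives
$$\|X(P)^+\|^2,\ \|X'(P)^+\|^2\ \le\ \frac{\sigma^2}4e^{-\beta^2w(P)/2}.\tag{5}$$

Let $M_u$ be the maximum of $X(P)^+$ over downward paths $P$ that start at $u$. At every node $a$,
$$\sum_{c\in\mathrm{ch}(a)}e^{-\beta^2w_c/2}\le\sum_{c\in\mathrm{ch}(a)}4^{-w_c}\le\frac12 .$$
So the sum of $e^{-\beta^2w(P)/2}$ over such paths with $j$ edges is at most $2^{-j}e^{-\beta^2w_u/2}$. Summing (5) over all the paths yields
$$\|M_u\|\le\frac\sigma{\sqrt2}\,e^{-\beta^2w_u/4}\le\frac\sigma{\sqrt2}\,2^{-w_u}.\tag{6}$$

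The derivative of the objective in (3) with respect to $\ell_a$ is $2w_a(d_a-z_a+\tau)$. At the minimizer, the derivative in every feasible direction is non-negative.

**Overestimates.** Suppose $d_u>0$. Consider a node $a$ with $d_a>0$ at which $\ell$ has zero slack. It is not a leaf, because $\ell_a>f_a\ge0$. Then $d_a=\sum_{c\in\mathrm{ch}(a)}d_c$, so some child also has positive error. Hence there is a downward path $P_u$ from $u$, with $d>0$ throughout, that ends at a node of positive slack.

Decreasing $\ell$ on $P_u$ by a small common amount is feasible, since only the slack of the last node decreases. Therefore
$$d_u\le\sum_{a\in P_u}w_ad_a\le X(P_u)\le M_u .$$
With (6), this proves the bound on $d_u^+$.

**Underestimates.** Let $u=u_1,u_2,\dots$ be the path from $u$ to the root, and let $U_k=\{u_1,\dots,u_k\}$. Let $B_k$ be the sum of $M_s$ over the siblings $s$ of $u_k$. By (6), $\|B_k\|\le\sigma/\sqrt2$.

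Suppose $d_u<0$. Take the first $k$ for which one of the following holds:

- (i) $u_k$ is the root;
- (ii) $u_{k+1}$ has positive slack;
- (iii) $u_k$ has a sibling $s$ with $d_s>0$.

For $j<k$, the node $u_{j+1}$ has zero slack and the siblings of $u_j$ have non-positive errors. So $d_{u_{j+1}}\le d_{u_j}$, and $d_a\le d_u$ for all $a\in U_k$.

In cases (i) and (ii), a small common increase on $U_k$ is feasible. In case (iii), it is feasible together with an equal decrease on $P_s$. In that case
$$\sum_{a\in P_s}w_a(d_a-z_a+\tau)\ge-X(P_s)\ge-B_k .$$
So in all three cases, optimality gives
$$\sum_{a\in U_k}w_a(d_a-z_a+\tau)\ge-B_k .$$
The left side is at most $w(U_k)(d_u+2\tau)+X'(U_k)$. Since $w(U_k)\ge k$, we conclude that always
$$d_u^-\le2\tau+\max_kX'(U_k)^++\max_k\frac{B_k}k .$$

Bound the square of each maximum by the sum of the squares. By (5), the first maximum has second moment at most $\frac{\sigma^2}4\sum_{k\ge1}e^{-2k}\le\sigma^2/16$. The second has second moment at most $\frac{\sigma^2}2\sum_{k\ge1}k^{-2}\le\sigma^2$. Adding $\|d_u^+\|\le\sigma/2$ gives $\|d_u\|\le2\tau+\frac74\sigma\le3\tau$. ∎

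### A.3 Proof of Lemma 3.2

We first recall the weighted Hardy–Littlewood inequality
$$\sum_i\mu_i\mathcal M_i^\mu(t)^2\le8\sum_i\mu_it_i^2.\tag{7}$$
To prove it, let $m_i=\max_{k\ge i}\mathrm{av}_\mu(|t|;i,k)$. Suppose $m_i>a$, and take the least $k\ge i$ with $\mathrm{av}_\mu(|t|;i,k)>a$. Then $\mathrm{av}_\mu(|t|;j,k)>a$ for every $j\in[i,k]$. So $\{i:m_i>a\}$ is a disjoint union of intervals with average above $a$, and
$$a\sum_{m_i>a}\mu_i\le\sum_{m_i>a}\mu_i|t_i| .$$
Integrating over $a>0$ and applying Cauchy–Schwarz gives $\sum\mu_im_i^2\le4\sum\mu_it_i^2$. Intervals that end at $i$ are symmetric, and (7) follows.

For a probability vector $p$ on $[m]$, let $\mu(p)_i=p_i+1/m$ and $a_i(p)=\|\mathcal M_i^{\mu(p)}(\Gamma)\|^2$. Each $a_i$ is continuous by dominated convergence. By (7),
$$\sum_ip_ia_i(p)\le\sum_i\mu(p)_ia_i(p)\le16 .$$
So every $p$ lies in the closed set $F_i=\{a_i\le16\}$ for some $i$ with $p_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [15] states that closed subsets $F_1,\dots,F_m$ of the simplex with this property have a common point $p^*$. Take $\mu=\mu(p^*)$. ∎

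### A.4 Proof of Lemma 3.3

Fix a heavy path. As $i$ grows, the minimum defining $\hat t_i$ is over more indices and the maximum is over fewer. So $\hat t$ is non-increasing. Also $r_1\ge0$, since $r_1$ is a slack in $S$. Thus $r_1\ge\dots\ge r_m=0$. For $i<m$, the slack of $u_i$ in $T$ is $r_i-r_{i+1}\ge0$. Leaves keep their non-negative values. Hence $\ell$ is superadditive on $T$.

Skeleton nodes have $\|d_v\|\le6\sigma$ by Lemma 3.1. For the other nodes, put
$$b_i=\sum_{s\in C_i}d_s^-,\qquad o_i=\sum_{s\in C_i}d_s^+,\qquad\mathcal M_i=\mathcal M_i^\mu(\zeta_{u_1},\dots,\zeta_{u_m}).$$
The sets $C_i$ are nested, so $b$ and $o$ are non-negative and non-increasing. Lemma 3.1 and (1) give $\|o_1\|\le\sigma$. The function $(\mathcal M_i^\mu)^2$ is convex, so Lemmas 2.1 and 3.2 give $\|\mathcal M_i\|\le4\sigma$.

Since $C_i$ partitions $u_i$,
$$f_{u_i}-A_i=b_i-o_i,\qquad t_i=b_i-o_i+\zeta_{u_i},\qquad r_1=b_1-o_1+d_{u_1}.$$
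In the definition of $\hat t_i$, take $j=i$ for an upper bound and $k=i$ for a lower bound. This gives
$$b_i-o_1-\mathcal M_i\le\hat t_i\le b_i+\mathcal M_i .$$
For $1<i<m$, it follows that
$$b_i-o_1-\mathcal M_i-|d_{u_1}|\le r_i\le b_i+\mathcal M_i .$$
As $d_{u_i}=r_i-b_i+o_i$, we get $|d_{u_i}|\le o_1+\mathcal M_i+|d_{u_1}|$. Hence $\|d_{u_i}\|\le11\sigma$. ∎

### A.5 Proof of Lemma 3.4

By induction from the leaves and superadditivity, $0\le\mathrm{lo}_v\le\ell_v$. Let $v$ be internal. By definition, $\mathrm{lo}_v\ge\sum_c\mathrm{lo}_c$. Since $Y$ is additive,
$$\mathrm{hi}_v\le\max\Big\{\sum_c\mathrm{lo}_c,\ Y_v+\tau\Big\}\le\sum_c\mathrm{hi}_c .$$
This proves part 1. Part 2 follows from $J_v\subseteq[\min(\ell_v,Y_v),\max(\ell_v,Y_v+\tau)]$. Part 3 follows from $\mathrm{lo}_v\le\ell_v$ and $\mathrm{hi}_v\ge Y_v+\tau$. ∎

### A.6 Proof of Theorem 3.5

By part 1 of Lemma 3.4, $g$ exists and is additive and non-negative. So the output is valid. Part 3 and Lemma 3.1 give $\|\omega_{\rm root}\|\le2\sigma$. By part 2, (4) and Lemma 3.3,
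$$\|\hat f_v-f_v\|\le\|d_v\|+\|\zeta_v\|+\tau+\|\omega_{\rm root}\|\le16\sigma .$$
Finally, $\sigma^2\le30(1+\log_2K+\gamma_T^2)/(N\epsilon^2)$. ∎

### A.7 Proof of Corollary 3.6

Let $n=(1-\alpha)N$. Condition on the first-phase users and their reports. The tree is then fixed and has height at most $\lceil\log_2K\rceil$. Theorem 3.5 gives error $O(\log K/(n\epsilon^2))$ with respect to the frequencies among the other $n$ users.

Let $F_n$ and $F_N$ be the empirical distribution functions of these users and of all users. Every node is an interval, so its two frequencies differ by at most $2\sup|F_n-F_N|$.

For sampling with replacement, $\Pr(\sup|F_n-F_N|>t)\le2e^{-2nt^2}$ [18]. Hence $\mathbb E\sup|F_n-F_N|^2\le1/n$. Sampling without replacement does not increase the expectation of a convex function of a sum of sampled vectors ([13, Theorem 4]; see [11] for the vector form). So the sampling error has second moment at most $4/n$. ∎

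## Appendix B. Error Analysis of Range Queries

**Proof of Theorem 4.1.** Here $\sigma^2=O(h/(N\epsilon^2))$ and $\tau=\sqrt{2\lambda}\,\sigma$. Unit weights on a binary tree satisfy the hypotheses of Lemma 3.1.

The vector $Y$ is additive, and $\zeta_c=(\zeta_v+z_c-z_{c'})/2$. So $\zeta_v$ is a linear form in $z$. Its squared coefficient norm $a_v$ satisfies $a_{\rm root}=0$ and $a_c=a_v/4+1/2\le1$. Hence $\|\zeta_v\|\le\sigma$. The computation in (5) gives $\|(-\zeta_v-\tau)^+\|\le\sigma e^{-\lambda/2}$. Lemmas 3.1 and 3.4 and (4) now give
$$\|\omega_v\|\le2\sigma e^{-\lambda/2},\qquad\|\hat f_v-f_v\|\le3\tau+\sigma+\tau+\|\omega_{\rm root}\|\le5\tau .$$
This is the node bound.

For ranges, let $H(k)=g([k])-f([k])$. Then $H(0)=0$ and $|H(K)|=\omega_{\rm root}$. Let $v=(a,b]$ have children $c=(a,k]$ and $c'=(k,b]$, and put $Z_v=\sum_{s\in\mathrm{Left}(c')}z_s$. By Step 3, $H(k)$ is the point nearest to $Z_v$ in the non-empty interval
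$$\big(H(a)+J_c-f_c\big)\cap\big(H(b)-J_{c'}+f_{c'}\big).$$

Let $B=\max(|H(a)|,|H(b)|)+\omega_c+\omega_{c'}$. Each of the two intervals meets $[-B,B]$. Three pairwise intersecting intervals have a common point, so their intersection also meets $[-B,B]$. Therefore $|H(k)|\le\max(B,|Z_v|)$.

Each of $a,b$ is 0, $K$, or the split point of a proper ancestor of $v$. By induction,
$$|H(k)|\le\omega_{\rm root}+\max_u|Z_u|+\sum_u\sum_{s\in\mathrm{ch}(u)}\omega_s ,$$
where $u$ ranges over $v$ and its ancestors. There are at most $h$ such nodes.

Each $Z_u$ is $\sum_{s\in\mathrm{Left}(u)}z_s$ plus the noise at the left child of $u$. The sets $\mathrm{Left}(u)$ are nested and have at most $h$ elements. Suppose first that the $z_s$ are independent $\mathcal N(0,\sigma^2)$ variables. By Doob's inequality, the largest of the nested sums has norm at most $2\sigma\sqrt h$. The largest of the additional terms has norm at most $\sigma\sqrt h$. Since $\max_u|Z_u|^2$ is convex in $z$, Lemma 2.1 gives $\|\max_u|Z_u|\|\le3\sigma\sqrt h$ for the actual noise.

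Every $0<k<K$ is a split point, and every range $A$ is a difference of two prefixes. With (4),
$$\|\hat f(A)-f(A)\|\le6\sigma\sqrt h+14h\sigma e^{-\lambda/2}.\qquad∎$$

## Appendix C. Lower Bounds

### C.1 Tools

Each message depends on the data only through its sender's value and the public history. So the transcript $Z$ has a density $\prod_iq_i(z,x_i)$ with respect to a measure that does not depend on the data. (In this appendix $z$ denotes a transcript or a message.) After discarding a null set, LDP gives $0<q_i(z,x)\le e^\epsilon q_i(z,x')$.

If the values are drawn independently from $p$, the transcript law $P_p$ has density $\prod_i\langle q_i,p\rangle$, where $q_i=q_i(z,\cdot)$. We use $(e^\epsilon-1)^2\le3\epsilon^2$. The following facts are standard in substance [7, 14, 20].

**Lemma C.1.** *Let $\mathcal A$ contain the singletons, let $\mathrm{MSE}_{\mathcal A}\le\delta^2$, and put $\eta=12\delta$. For all distributions $p,p'$ and all $A\in\mathcal A$:*

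1. *$\|\hat f(A)-p(A)\|\le3\delta$ under $P_p$;*
2. *if $p'(A)\ge\eta$, then $P_p(\hat f(A)\ge\eta/2)\ge\frac14\exp(-2\,\mathrm{KL}(P_{p'}\|P_p))$;*
3. *$\mathrm{KL}(P_{p'}\|P_p)\le3N\epsilon^2\,\mathrm{TV}(p,p')^2$.*

*Proof.* (1) Draw the values uniformly from $\{1,2\}$. Given $Z$, they are independent, and each has odds in $[1/e,e]$. So $f(\{1\})$ has conditional variance at least $1/(6N)$, and $\delta^2\ge1/(6N)$. Under any $p$, the sampling error satisfies $\|f(A)-p(A)\|\le1/(2\sqrt N)\le2\delta$.

(2) By part 1 and Chebyshev's inequality, the event $E=\{\hat f(A)\ge\eta/2\}$ has $P_{p'}(E)\ge3/4$. Data processing gives $\mathrm{KL}(P_{p'}\|P_p)\ge\frac12\ln(1/P_p(E))-\ln2$.

(3) Let $\rho_i=\langle q_i,p\rangle/\langle q_i,p'\rangle$. Both $|\rho_i-1|$ and $|1-1/\rho_i|$ are at most $(e^\epsilon-1)\mathrm{TV}(p,p')$. Also $\mathbb E_{p'}\rho_i=1$, because $\rho_i$ is the likelihood ratio for redrawing user $i$ from $p$. Hence
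$$\mathbb E_{p'}\ln\frac1{\rho_i}\le\mathbb E_{p'}\Big[\frac1{\rho_i}-1\Big]=\mathbb E_{p'}\Big[(\rho_i-1)\Big(1-\frac1{\rho_i}\Big)\Big]\le3\epsilon^2\,\mathrm{TV}(p,p')^2 .$$
Sum over $i$. ∎

For a non-interactive protocol, the divergence is the sum of the divergences of the individual messages, averaged over the public coins. Consider one message with densities $q(z,x)$, and let $q_{\min}(z)=\min_xq(z,x)$. Its divergence is at most its $\chi^2$ divergence. Also, a variance is at most a quarter of the squared range, and $\int q_{\min}\le1$. So for any law of $x$,
$$\mathrm{KL}\le\int\frac{\langle q,p'-p\rangle^2}{q_{\min}},\qquad\int\frac{\operatorname{Var}_xq(z,x)}{q_{\min}}\le\frac{3\epsilon^2}4.\tag{8}$$
We write $\bar q(A)$ for the average of $q(z,\cdot)$ over $A$.

### C.2 Proof of Theorem 5.1

Let $\delta^2=\mathrm{MSE}_{\mathcal A}$ and $\eta=12\delta$.

**Part 1.** We may assume $\eta\le1$. Let $p$ be the point mass at $K$. By validity,
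$$\mathbb E_p\sum_{j<K}\hat f(\{j\})=\mathbb E_p\big(1-\hat f(\{K\})\big)\le\delta ,$$
and all the summands are non-negative. By Markov's inequality, some $j<K$ has $P_p(\hat f(\{j\})\ge\eta/2)\le1/(6(K-1))$.

Obtain $p'$ by moving mass $\eta$ from $K$ to $j$. Lemma C.1 gives
$$6N\epsilon^2\eta^2\ge\ln\frac{3(K-1)}2\ge\frac12\ln K .$$

**Part 2.** Draw $\theta_1,\dots,\theta_{K-1}$ independently with density $2K\sin^2(\pi K\theta)$ on $[0,1/K]$. This density vanishes at both endpoints and has Fisher information $4\pi^2K^2$. Let $p=(\theta_1,\dots,\theta_{K-1},1-\sum_j\theta_j)$ and $Z\sim P_p$.

Let $V_j$ be the derivative in $\theta_j$ of the joint log-density of $(\theta,Z)$. It is the score of the prior plus
$$\sum_i\frac{q_i(Z,j)-q_i(Z,K)}{\langle q_i,p\rangle}.$$
Each summand has absolute value at most $e^\epsilon-1$. Given $\theta$, the summands have mean zero and are uncorrelated. To see this, expand the expectations and use $\int\prod_i\langle q_i,p_i\rangle=1$, which holds for all distributions $p_1,\dots,p_N$. Therefore
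$$\|V_j\|^2\le4\pi^2K^2+3N\epsilon^2\le43N\epsilon^2 .$$

Integration by parts in $\theta_j$ gives
$$\mathbb E\big[(\hat f(A)-p(A))V_j\big]=\mathbf 1[j\in A]-\mathbf 1[K\in A]=:W'_{A,j}.$$
With $V_K=0$, this also holds for $j=K$. It is a factorization of $W'$ through a finite-dimensional subspace of $L^2$. By part 1 of Lemma C.1, $\gamma_2(W')\le3\delta\sqrt{43N\epsilon^2}$.

The matrix $W-W'$ has identical 0/1 columns, so $\gamma_2(W-W')\le1$. Also $\gamma_2(W')\ge1$, because $W'$ has an entry equal to 1. Hence $\gamma_{\mathcal A}\le2\gamma_2(W')\le6\delta\sqrt{43N\epsilon^2}$. ∎

### C.3 Proof of Theorem 5.2

Put $\delta^2=\lambda h/(N\epsilon^2)$, $\eta=12\delta$ and $m=\lfloor h/2\rfloor\ge h/3$. The assumption on $N$ gives $m\eta\le1$.

Let $t$ be a uniformly random leaf. Let $v_0,\dots,v_h$ be the path from the root to $t$, and let $s_k$ be the sibling of $v_k$. Call $j\in[m]$ *good* for $t$ if $s_{2j-1}$ is a left child and $s_{2j}$ is a right child. Each $j$ is good with probability $1/4$.

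Let $p^t$ spread mass $\eta$ uniformly over $s_{2j}$ for each good $j$, and put the remaining mass on $t$. It has no mass to the left of $t$. For good $j$, obtain $p^{t,j}$ by moving the mass of $s_{2j}$ uniformly onto $s_{2j-1}$. Write $\kappa_{t,j}=\mathrm{KL}(P_{p^{t,j}}\|P_{p^t})$.

Fix the public coins, a user and a message $z$. The function $q(z,\cdot)$ does not depend on $t$. So $\bar q(v_0),\dots,\bar q(v_h)$ is a martingale under the random choice of $t$. Let $D_k$ be its increments. Since $\bar q(s_k)=\bar q(v_{k-1})-D_k$,
$$\langle q,p^{t,j}-p^t\rangle=\eta\big(\bar q(s_{2j-1})-\bar q(s_{2j})\big)=\eta\,(D_{2j}-2D_{2j-1}).$$
The increments are orthogonal, so
$$\mathbb E_t\sum_{j\le m}(D_{2j}-2D_{2j-1})^2\le4\operatorname{Var}_tq(z,t).$$
By (8), $\mathbb E_t\sum_{j\text{ good}}\kappa_{t,j}\le3N\epsilon^2\eta^2$. Hence the average $\bar\kappa$ of $\kappa_{t,j}$ over all good pairs $(t,j)$ satisfies
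$$\bar\kappa\le12N\epsilon^2\eta^2/m=O(\lambda).$$

For good $j$, the nodes $s_{2j-1}$ are disjoint subsets of the range $[t-1]$. Non-negativity, part 2 of Lemma C.1 and Jensen's inequality give
$$\mathbb E_t\,\mathbb E_{p^t}\hat f([t-1])\ge\frac\eta8\,\mathbb E_t\sum_{j\text{ good}}e^{-2\kappa_{t,j}}\ge\frac{\eta m}{32}e^{-2\bar\kappa}\ge\frac{\delta h}8e^{-2\bar\kappa}.$$
Every dataset drawn from $p^t$ has $f([t-1])=0$. Thus
$$\mathrm{MSE}_{\rm range}\ge\frac{\lambda h^3e^{-4\bar\kappa}}{64N\epsilon^2},$$
and the claim follows because $\lambda\ge1$. ∎

### C.4 Proof of Proposition 5.3

Take the affine plane $\mathbb F_r^2$ together with one extra point. Let $\mathcal A$ consist of the lines and the singletons. Every set has at most $r$ points, so $\gamma_{\mathcal A}^2\le r$. Let $\delta^2=\mathrm{MSE}_{\mathcal A}$ and $\eta=12\delta$. We may assume $\eta\le1$.

Let $p$ spread mass $\eta$ uniformly over the plane. For a line $A$, let $p^A$ spread mass $\eta$ uniformly over $A$. Both put the rest on the extra point.

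Part 1 of Lemma C.1, applied to the extra point, gives $\mathbb E_p\hat f(\mathbb F_r^2)\le5\eta/4$. A uniformly random line contains a given point with probability $1/r$. So the average over lines of $P_p(\hat f(A)\ge\eta/2)$ is at most $5/(2r)$.

A random line contains two given points with probability $1/(r(r+1))$. Expanding the variance gives $\operatorname{Var}_A\bar q(A)=\operatorname{Var}_xq(z,x)/(r+1)$, for $x$ uniform on the plane. By (8), the average of $\mathrm{KL}(P_{p^A}\|P_p)$ is at most $N\epsilon^2\eta^2/r$. Part 2 of Lemma C.1 and Jensen's inequality give
$$\frac5{2r}\ge\frac14\exp\Big(-\frac{2N\epsilon^2\eta^2}r\Big).$$
Hence $\eta^2\ge r\ln(r/10)/(2N\epsilon^2)=\Omega(r\log K/(N\epsilon^2))$. ∎
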